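# CONTROLLABILITY OF REDUCED SYSTEMS WITH TWO DEGREES OF FREEDOM AND INFINITE PHASE VOLUME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a connected open subset of the plane. It is shown that all complete Hamiltonian flows on the open unit disc cotangent bundle of $\Omega$ are free of wandering points if and only if no disc can be moved arbitrarily far inside $\Omega$. The phase volume may be infinite. A sufficient condition for the controllability of reduced systems with four-dimensional symplectic leaves follows, and examples are given.

## 1. Introduction

Consider a Hamiltonian system with controls on a symplectic manifold $M$,

$$(1.1)\qquad \dot m=X_H(m)+\sum_{i=1}^{l}u_i\,g_i(m),\qquad u(t)\in B,$$

where $B$ is a bounded neighborhood of $0\in\mathbb R^l$. If the data are invariant under a free proper symplectic action of a Lie group $G$, they descend to a system on the Poisson manifold $M/G$,

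$$(1.2)\qquad \dot{\widetilde m}=X_{\widetilde H}(\widetilde m)+\sum_{i=1}^{l}u_i\,\widetilde g_i(\widetilde m).$$

On a connected state space, a system of this kind with complete drift is controllable when

(i) the drift has no wandering points, that is, it is weakly positively Poisson stable (WPPS), and

(ii) the Lie algebra rank condition (LARC) holds.

Birtea, Puta, and Ratiu [2] verify (i) when the momentum map is proper, or when $G$ is compact and there is a proper first integral. Their hypotheses produce invariant sets of finite volume in the symplectic leaves, to which the Poincaré Recurrence Theorem applies. But (i) concerns only open sets, and open sets contain symplectic balls. Can the symplectic form force (i) when the volume does not?

We show that it can for two degrees of freedom. Call an open set $\Omega\subset\mathbb R^2$ *confining* if no disc, however small, can be moved arbitrarily far inside it. Such a set may have infinite area and contain arbitrarily large discs, and its complement may be discrete. For connected $\Omega$ we prove that the following are equivalent (Theorem 4.4):

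- $\Omega$ is confining;
- every complete Hamiltonian vector field on $\{(q,p):q\in\Omega,\ |p|<1\}$ is (WPPS);
- on this space, (LARC) implies controllability for every complete Hamiltonian drift.

In particular, a particle in the plane, in any smooth magnetic field and a smooth potential $U$ bounded below, has no wandering points if its Hill regions $\{U<E\}$ are confining. This holds even when a set of trajectories of positive measure escapes along straight lines. Theorem 4.6 extends the criterion of [2] to reduced systems with four-dimensional leaves of this type. Nothing new is claimed for leaves of higher dimension.

Controllability was derived from recurrence by Lobry [14], Bonnard [3], and Lian, Wang, and Fu [13]. Manikonda and Krishnaprasad [15] and Hairer [10], like [2], obtain it from compactness and an invariant volume. In infinite volume, Fleischer and Knauf [7] use hypersurfaces of vanishing flux to show that escaping orbits have measure zero, a conclusion that fails in our setting. Burago, Ivanov, and Novikov [4] and Kryzhevich and Stepanov [11] control bounded incompressible drifts of vanishing mean, with controls of uniform size in all directions. Here the controls may degenerate arbitrarily at infinity.

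The idea of deriving recurrence from symplectic packing obstructions is Gromov's, as reported by Schlenk [20]; see [18] for a Lagrangian version. Schlenk points out that small balls would require obstructions to packings by many balls, and in finite volume these vanish asymptotically. Choi, Cristofaro-Gardiner, Frenkel, Hutchings, and Ramos [5] found obstructions that do persist, for the union of a ball and a cylinder. Our phase spaces can contain infinitely many disjoint equal balls, so no ordinary packing bound is available. The main step (Theorem 2.5) is a bound on packings *within an isotopy class*, a packing version of the four-dimensional camel theorem [17].

## 2. Symplectic packings

This section recalls three results of four-dimensional symplectic topology and derives from them the bound needed later.

On $\mathbb C^2$ we use the coordinates $z=\alpha+i\beta$, $w=x+iy$ and the form $\omega_0=d\alpha\wedge d\beta+dx\wedge dy$. Let $\mathbb B(s)$ be the closed ball of radius $s$ about the origin, $Z(s)=\{|z|<s\}\subset\mathbb C^2$, and $S^2=\mathbb C\cup\{\infty\}$.

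**Theorem 2.1** ([8], [16, Proposition 9.4.4]). *Let $\sigma$ be a positive area form on $S^2$. Let $J$ be an almost complex structure on $S^2\times\mathbb C$, compatible with $\sigma+dx\wedge dy$ and standard outside a compact subset of $\mathbb C^2$. Then every point lies on a unique $J$-holomorphic sphere in the class $[S^2\times\mathrm{pt}]$. These spheres are embedded, and each meets $\{\infty\}\times\mathbb C$ once, transversally. The map $\Pi_J:S^2\times\mathbb C\to\mathbb C$ that sends the sphere through $(\infty,c)$ to $c$ is a proper submersion.*

The usual statement concerns $S^2\times T^2$; this one follows on dividing $\mathbb C$ by a large lattice. By Gromov compactness and uniqueness, $\Pi_J(m)$ is continuous in $(J,m)$ when the compact subset is fixed.

**Theorem 2.2** (Gromov and McDuff, [16, Theorem 9.4.2]). *Let $\mathcal N$ be a connected symplectic four-manifold with $H_2(\mathcal N)=0$, and let $K\subset\mathbb C^2$ be compact and star-shaped. Let $\iota:\mathbb C^2\setminus K\to\mathcal N\setminus K'$ be a symplectomorphism taking infinity to infinity, where $K'$ is compact. For every open neighborhood of $K'$ there is a symplectomorphism $\mathcal N\to\mathbb C^2$ equal to $\iota^{-1}$ outside that neighborhood.*

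**Theorem 2.3** ([5]). *If $t<R$ and $k$ disjoint copies of $\mathbb B(s)$ embed symplectically in the interior of $\mathbb B(R)\cup Z(t)$, then*

$$ks^2\le R^2\sqrt{2k}+kt^2 .$$

Indeed, the $k$th ECH capacity of the disjoint union is at least $\pi ks^2$. That of the target is at most $\pi(R^2\sqrt{2k}+kt^2)$ by [5, Proposition 1.12].

We shall also use Lelong's inequality: a closed analytic curve in an open ball of radius $s$ has area at least $\pi s^2$ if it passes through the center.

**Definition 2.4.** *An open set $Y\subset\mathbb C^2$ has a* neck of radius $\rho$ *if, for some $\theta>0$, the set $Y\cap\{x\le\theta\}$ is bounded and $|z|<\rho$ on $Y\cap\{|x|\le\theta\}$. A symplectic embedding $\mathbb B(s)\to Y$ is* inner *if it is isotopic, through symplectic embeddings into $Y$, to one with image in $\{x<0\}$.*

No restriction is placed on $Y\cap\{x>\theta\}$, which may be the whole half-space.

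**Theorem 2.5.** *If $Y$ has a neck of radius $\rho$, there is an integer $N$ such that at most $N$ inner embeddings $\mathbb B(10\rho)\to Y$ have pairwise disjoint images.*

*Proof.* We construct a hypersurface that has slightly smaller balls all on one side, and then embed that side in a way that puts these balls in the union of a fixed ball and a thin cylinder.

Fix $b>10\rho$ such that $|z|,|x|,|y|<b$ on $Y\cap\{x\le\theta\}$. Let $\varphi_1,\dots,\varphi_k$ be inner embeddings with disjoint images. Choose a compact set $Y'\subset Y$ whose interior contains these images throughout the isotopies, and $b'\ge b$ with $|z|<b'$ on $Y'$. Choose $\sigma$ equal to $d\alpha\wedge d\beta$ on $\{|z|\le 2b'\}$.

Apply the symplectic map $(x,y)\mapsto(x/\varepsilon,\varepsilon y)$ to all these objects, keeping their names. The number $\varepsilon>0$ will be small in terms of $\sigma,\rho,\theta,b$. Put $\eta=\varepsilon b$. Then

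$$(2.1)\qquad Y\cap\{|z|\ge\rho,\ |x|\le\theta/\varepsilon\}=\emptyset,$$

$$(2.2)\qquad Y\cap\{x\le\theta/\varepsilon\}\subset\{|z|<b,\ x>-b/\varepsilon,\ |y|<\eta\}.$$

*Step 1: the spheres through the neck.* In this step, sets such as $\{|z|>\rho\}$ include $z=\infty$. Call $J$ admissible if it is compatible and standard outside $Y'$. For such $J$ and $t\in\mathbb R$, put $C_t=\Pi_J^{-1}(it)$.

Every sphere $S^2\times\{w\}$ that misses $Y$ is a fiber of $\Pi_J$. Hence $C_t=S^2\times\{it\}$ for $|t|\ge\eta$. Since distinct fibers are disjoint,

$$(2.3)\qquad C_t\cap\{x\le\theta/\varepsilon\}\subset\{x>-b/\varepsilon,\ |y|<\eta\}\quad\text{for }|t|<\eta .$$

Lelong's inequality, applied in finitely many charts of $S^2$, gives $\kappa=\kappa(\sigma,\rho)>0$ with the following property. A closed analytic curve in $\{|z|>\rho,\ |x-n|<1/2\}$ that meets $\{|z|\ge2\rho,\ x=n\}$ has area at least $\kappa$.

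The area of $C_t$ is $\sigma(S^2)$. Take $\theta/\varepsilon>2+\sigma(S^2)/\kappa$. By (2.1) there are then integers $n_-\le-1$ and $n_+\ge1$, with $|n_\pm|<\theta/\varepsilon$, such that $C_t$ misses $\{|z|\ge2\rho,\ x=n_\pm\}$. Thus

$$C_t':=C_t\cap\{|z|>2\rho,\ n_-<x<n_+\}$$

projects properly and holomorphically to $\{|z|>2\rho\}$. No component projects to a point, since $\mathbb C$ contains no compact curve. Counting over $z=\infty$, the degree is one. So $C_t'$ is the graph of a holomorphic function $w=h_t$, with value $it$ at $z=\infty$.

This graph misses $Y$ and has area at least $\sigma(S^2)-4\pi\rho^2$. The compact remainder $C_t'':=C_t\setminus C_t'$ therefore satisfies

$$(2.4)\qquad C_t\cap Y\subset C_t'',\qquad \operatorname{area}(C_t'')\le4\pi\rho^2 .$$

It misses both $\{|z|>2\rho,\ |x|\le1\}$ and $\{z=\infty\}$. Moreover,

$$(2.5)\qquad C_t''\subset\{|z|\le b'\},\qquad C_t''\cap\{x\le0\}\subset\{|z|\le b\}.$$

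To see the second inclusion, note that $C_t''\cap\{|z|>b,\ x\le0\}$ is open in $C_t$ and lies where $J$ is standard. Its projection to $\{|z|>b\}$ is proper and holomorphic, so the image is open and closed. The image omits $\infty$, hence is empty. The first inclusion is proved in the same way.

*Step 2: the balls lie on one side.* Let $\varphi:\mathbb B(10\rho)\to Y'$ be a $J$-holomorphic symplectic embedding. By (2.4) and Lelong's inequality, no $C_t$ meets $\varphi(\mathbb B(7\rho))$. In other words, $\operatorname{Re}\Pi_J$ has no zero there.

Fix from now on an admissible $J$ for which all the $\varphi_j$ are holomorphic, and put $\mathcal B_j=\varphi_j(\mathbb B(7\rho))$. For a given $j$, let $\varphi^\tau$, $0\le\tau\le1$, be the isotopy from $\varphi_j$ into $\{x<0\}$. The space of compatible complex structures at a point is contractible. So there is a path of admissible $J_\tau$ such that $\varphi^\tau$ is $J_\tau$-holomorphic, $J_0=J$, and $J_1$ is standard on $\{x\ge0\}$.

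The continuous function $\tau\mapsto\operatorname{Re}\Pi_{J_\tau}(\varphi^\tau(0))$ never vanishes. It is negative at $\tau=1$, because the fibers of $\Pi_{J_1}$ over $\operatorname{Re}c\ge0$ are the spheres $S^2\times\{c\}$. Hence

$$(2.6)\qquad \mathcal B_j\subset\{\operatorname{Re}\Pi_J<0\},\qquad j=1,\dots,k.$$

*Step 3: flattening.* Regard $h_t$ as a function of $\zeta=1/z$. The function $h_t-it$ vanishes at $\zeta=0$, and by (2.3) its imaginary part is bounded by $2\eta$. By the Borel–Carathéodory and Cauchy inequalities, its $C^1$ norm on $\{|\zeta|\le1/(3\rho)\}$ is $O(\eta)$, with a constant depending only on $\rho$.

Choose a smooth $\chi:\mathbb C\to[0,1]$ equal to $1$ near $\{|z|\le3\rho\}$ and to $0$ on $\{|z|\ge4\rho\}$. In $C_t$, replace the graph of $h_t(\zeta)$ by that of $h_t(\chi(z)\zeta)$ and delete the point at infinity. For small $\varepsilon$ this gives an $\omega_0$-symplectic plane $\widetilde C_t\subset\mathbb C^2$; here (2.5) ensures that $\sigma$ is standard along $C_t''$. Over $|z|\ge3\rho$, both graphs lie in $\{|x|<1\}$. So the change takes place inside

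$$\mathcal E=\{|z|\ge3\rho,\ |x|\le1\},$$

which no $C_t''$ meets.

Since $\Pi_J$ is a submersion whose fibers $C_t$ are graphs in $\mathcal E$, the function $h_t(\zeta)$ is smooth in $(t,\zeta)$ there, and $t\mapsto h_t(\zeta)$ is an embedding for each $\zeta$. Therefore

$$\Sigma:=\bigcup_t\widetilde C_t$$

is a properly embedded connected hypersurface, and $t:\Sigma\to\mathbb R$ is a submersion. Outside a compact set, $\Sigma$ is the hyperplane $x=0$. It contains the part of this hyperplane where $|z|\ge4\rho$ or $|y|\ge\eta$, and there $t=y$. By (2.3) and (2.5),

$$(2.7)\qquad \Sigma\cap\{x<0\}\subset K_1:=\{|z|\le b,\ -b/\varepsilon\le x\le0,\ |y|\le\eta\}.$$

Let $\Sigma^-$ be the closed side of $\Sigma$ containing $\{x<-b/\varepsilon\}$. Join a point of $\mathcal B_j$ to this half-space by a generic path in the connected set $\mathbb C^2\setminus\mathcal E$. By (2.6) the path crosses $\{\operatorname{Re}\Pi_J=0\}$ an even number of times. Outside $\mathcal E$ that hypersurface is $\Sigma$. Thus $\mathcal B_j\subset\operatorname{int}\Sigma^-$.

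*Step 4: regluing.* We use the holonomy of $\Sigma$, in the sense of Eliashberg and Hofer [6]. The planes $\widetilde C_t$ are symplectic, so the kernel of $\omega_0|_\Sigma$ is spanned by a vector field with $dt=1$. This field equals $\partial_y$ on the flat part, so it is complete. Its flow gives a diffeomorphism $\Psi:\mathbb C\times\mathbb R\to\Sigma$ with $\Psi^*\omega_0=d\alpha\wedge d\beta$ and

$$\Psi(z,t)=\begin{cases}(z,it)&\text{if }t\le-\eta\text{ or }|z|\ge4\rho,\\ (f(z),it)&\text{if }t\ge\eta.\end{cases}$$

Here $f$ is an area-preserving diffeomorphism equal to the identity for $|z|\ge4\rho$. By the theorems of Smale and Moser, $f$ is generated by a time-dependent Hamiltonian $F(z,t)$ with compact support in $\{|z|<5\rho,\ |t|<\eta\}$.

With the appropriate sign of $F$, the characteristics of the graph $\Gamma=\{x=F(z,y)\}$ follow this Hamiltonian flow. They give a parametrization $\Psi'$ of $\Gamma$ with the same holonomy $f$. The map $\Psi'\circ\Psi^{-1}:\Sigma\to\Gamma$ preserves the restrictions of $\omega_0$, and it is the identity near

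$$\mathcal F=\{x=0\}\setminus\{|z|<5\rho,\ |y|<2\eta\}.$$

By the relative coisotropic neighborhood theorem, it extends to a symplectomorphism between neighborhoods of $\Sigma$ and $\Gamma$ that is the identity near $\mathcal F$. As $\Sigma$ is connected, the extension respects the sides.

Use this extension to glue $\Sigma^-$ to $\{x\ge F\}$. The result is a connected symplectic manifold $\mathcal N$, homotopy equivalent to $\Sigma^-$. Since $\Sigma\cong\mathbb R^3$, the Mayer–Vietoris sequence for the two sides of $\Sigma$ in $\mathbb C^2$ gives $H_2(\mathcal N)=0$.

Put

$$K_2=\{|z|\le5\rho,\ |x|\le1+\max|F|,\ |y|\le2\eta\},\qquad K=K_1\cup K_2 .$$

The convex sets $K_1$ and $K_2$ have a common interior point, so $K$ is star-shaped. By (2.7), $\{x\le0\}\setminus K\subset\Sigma^-$. Also $\{x\ge0\}\setminus K\subset\{x\ge F\}$. These two inclusions agree along $\mathcal F$ and define a symplectic embedding $\iota:\mathbb C^2\setminus K\to\mathcal N$.

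Each of the two glued pieces differs from a half-space by a bounded set, so the complement $K'$ of the image of $\iota$ is compact. It contains every $\mathcal B_j$, because $\mathcal B_j\subset\operatorname{int}\Sigma^-$ and $Y\cap\{x\le0\}\subset K_1$. If $K^+$ is an open neighborhood of $K$, then $\iota(\mathbb C^2\setminus K^+)$ is closed in $\mathcal N$. Theorem 2.2, applied to its complement, embeds the disjoint balls $\mathcal B_j$ in $K^+$.

Finally, undo the rescaling. Then $K_1$ lies in the interior of $\mathbb B(2b)$ and $K_2\subset Z(6\rho)$. Theorem 2.3 gives

$$49k\rho^2\le4b^2\sqrt{2k}+36k\rho^2 .$$

Hence $k<(b/\rho)^4$. □

## 3. Confining domains

For an open set $\Omega\subset\mathbb R^2$, a smooth one-form $A$ on $\mathbb R^2$, and $r>0$, let

$$P_A(\Omega,r)=\{(q,p)\in T^*\mathbb R^2:\ q\in\Omega,\ |p-A(q)|<r\},$$

with the canonical symplectic form. Let $\Omega_\delta$ be the set of points whose distance from $\mathbb R^2\setminus\Omega$ exceeds $\delta$.

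**Definition 3.1.** *The set $\Omega$ is* confining *if, for every $\delta>0$, all connected components of $\Omega_\delta$ are bounded. An* $\ell$-fence *is a simple closed polygon whose sides are shorter than $\ell$.*

**Lemma 3.2.** *Let $\Omega$ be confining, $D\subset\Omega$ a closed disc, and $\ell>0$. Then $D$ lies in the interior of an $\ell$-fence with no vertex in $\Omega$.*

*Proof.* Choose $\delta<\ell/4$ with $D\subset\Omega_{2\delta}$. The component $O$ of $\Omega_\delta$ containing $D$ is bounded. Take a square grid whose cells have diameter less than $\delta$, and consider the union of the closed cells meeting $\overline O$. Its boundary contains a closed curve $\gamma$ with nonzero winding number about the center of $D$.

Every point of $\gamma$ is at distance less than $\delta$ from $\partial O$, hence at distance less than $2\delta$ from $\mathbb R^2\setminus\Omega$. So there is a finite set $S\subset\mathbb R^2\setminus\Omega$ such that the open discs of radius $2\delta$ about its points cover $\gamma$. These discs miss $D$.

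After a small translation, $\gamma$ is in general position with respect to the Voronoi diagram of $S$. Whenever $\gamma$ passes from the cell of $s$ to that of $s'$, draw the segment $[s,s']$, which is shorter than $4\delta$. These segments form a closed walk in the Delaunay graph of $S$, a plane straight-line graph.

Each arc of $\gamma$ in the cell of $s$ lies in the disc about $s$. The triangle formed by $s$, $s'$, and the crossing point lies in the union of the discs about $s$ and $s'$. Hence the walk is homotopic to $\gamma$ in the complement of $D$. One of the simple cycles in the walk therefore winds about $D$, and it is the required fence. □

The next proposition says that the cotangent fibers over the vertices of a fence act like a wall with one small hole. Removing Lagrangian submanifolds is known to obstruct ball embeddings [1], [19]. The last step of the proof is in the spirit of symplectic folding [12] and of Guth's use of punctures [9].

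**Proposition 3.3.** *Let $S$ be the vertex set of an $\ell$-fence and $D$ a compact subset of its interior. Then $P_A(\mathbb R^2\setminus S,r)$ is symplectomorphic to an open subset of $\mathbb C^2$ with a neck of radius $\frac52\sqrt{\ell r}$, by a map sending the points over $D$ into $\{x<0\}$.*

*Proof.* We enlarge the punctures, straighten the fence, and merge its openings.

Choose $a>0$ so that the closed discs of radius $2a$ about the vertices are disjoint, miss $D$, and meet only the adjacent sides. Let $O$ be the plane minus the closed discs of radius $a$. Take a diffeomorphism $\phi:[a,\infty)\to[0,\infty)$ with $\phi'\le3$, $\phi(t)\le t$, and $\phi(t)=t$ for $t\ge2a$. Applying $\phi$ to the distance from each vertex defines a diffeomorphism $\psi:O\to\mathbb R^2\setminus S$. It is smooth up to $\partial O$ and satisfies $\|d\psi\|\le3$. Its cotangent lift embeds our phase space in

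$$Q=\{(q,p):\ q\in\overline O,\ |p-\psi^*A|\le3r\}.$$

Round the corners of the fence inside the deleted discs. This gives a smooth Jordan curve $\gamma$ meeting $\overline O$ in disjoint compact segments shorter than $\ell$. Pick $o\in\gamma\setminus\overline O$. By the smooth Schoenflies theorem, $S^2\setminus\{o\}$ has global coordinates $(\alpha,x)\in\mathbb R^2$ in which $\gamma$ is $\{x=0\}$ and its inside is $\{x<0\}$. After reparametrizing $\alpha$, we may assume that it is arc length on each segment. Let $(\beta,y)$ be the conjugate momenta.

The point $\infty$ has $x>0$, so $Q\cap\{x\le\theta_0\}$ is compact for small $\theta_0>0$. On $Q\cap\{x=0\}$ we have $|\beta-\beta_0(\alpha)|\le3r$, where $\beta_0$ is the tangential component of $\psi^*A$. Extend $\beta_0$ smoothly to $\mathbb R$ and replace $\beta$ by $\beta-\beta_0(\alpha)$, which is a symplectic change of coordinates.

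By compactness, there are $\theta>0$ and disjoint open intervals $I_j$ shorter than $\ell$, with midpoints $\alpha_j$, such that:

- $Q\cap\{x\le4\theta\}$ is bounded;
- $\alpha\in\bigcup_j I_j$ and $|\beta|<4r$ on $Q\cap\{|x|\le4\theta\}$;
- $x<-4\theta$ over $D$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-4\theta,4\theta)$, and equal to $1$ on $[-2\theta,2\theta]$. Let $\Lambda$ be large. First replace $y$ by $y+\Lambda\alpha_j\chi(x)$ where $\alpha\in I_j$, leaving other points fixed. This is a smooth symplectic embedding of our phase space. Then apply the time-one map of the Hamiltonian $-\beta y\chi(x)/\Lambda$. Its flow is complete and is given by

$$\dot\alpha=-y\chi/\Lambda,\qquad\dot\beta=0,\qquad\dot x=-\beta\chi/\Lambda,\qquad\dot y=\beta y\chi'/\Lambda .$$

Both maps fix the points with $|x|\ge4\theta$. So the part of the image in $\{x\le\theta\}$ is bounded, and the points over $D$ stay in $\{x<0\}$.

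Suppose that the image of $(\alpha,\beta,x,y)$ lies in $\{|x|\le\theta\}$. If $\Lambda\ge4r/\theta$, its whole trajectory lies where $\chi=1$. Its final $\alpha$-coordinate is therefore $\alpha-\alpha_j-y/\Lambda$, which has modulus less than $3\ell/4$ for large $\Lambda$. A linear area-preserving map of the $z$-plane takes the rectangle $\{|\alpha|<3\ell/4,\ |\beta|<4r\}$ into the disc of radius $\sqrt{6\ell r}<\frac52\sqrt{\ell r}$. □

**Corollary 3.4.** *Let $S$ be the vertex set of an $\ell$-fence and $P=P_A(\mathbb R^2\setminus S,r)$. Let $\mathcal B\subset P$ be a symplectically embedded closed ball of radius $25\sqrt{\ell r}$ lying over the interior of the fence. There is an integer $N$ with the following property. If $\Phi_t$ is a complete Hamiltonian flow on an open subset of $P$ containing $\mathcal B$, and $T>0$, then $\Phi_{nT}(\mathcal B)\cap\mathcal B\ne\emptyset$ for some $1\le n\le N$.*

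*Proof.* Under the map of Proposition 3.3, the flow itself shows that all the balls $\Phi_{jT}(\mathcal B)$ are inner. Let $N$ be given by Theorem 2.5. Two of these balls, with indices $0\le i<j\le N$, intersect. Take $n=j-i$. □

## 4. Recurrence and controllability

We recall the notions from control theory. All vector fields are smooth, controls are measurable, and $B$ is a bounded neighborhood of the origin.

**Definition 4.1.** *A complete vector field with flow $\Phi_t$ is* (WPPS) *if for each nonempty open set $O$ and each $T>0$ there is $t>T$ with $\Phi_t(O)\cap O\ne\emptyset$. A control system satisfies* (LARC) *if its drift, its control fields, and their iterated brackets span every tangent space. It is* controllable *if any state can be steered to any other.*

**Theorem 4.2** ([13]; see also [3], [14]). *A control-affine system on a connected manifold is controllable if its drift is complete and (WPPS), and (LARC) holds.*

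The next statement takes the place of the Poincaré Recurrence Theorem.

**Proposition 4.3.** *If $\Omega$ is confining, every complete Hamiltonian vector field on an open subset $W$ of $P_A(\Omega,r)$ is (WPPS).*

*Proof.* A nonempty open subset of $W$ contains a closed Euclidean ball $\mathcal B$. Write its radius as $25\sqrt{\ell r}$. Its projection is a closed disc in $\Omega$. By Lemma 3.2 this disc is surrounded by an $\ell$-fence whose vertex set $S$ misses $\Omega$. Then $W\subset P_A(\mathbb R^2\setminus S,r)$, and Corollary 3.4 gives arbitrarily late returns of $\mathcal B$. □

For $A=0$ the condition on $\Omega$ is also necessary.

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^2$ be nonempty, open, and connected, and let $P=P_0(\Omega,1)$. The following are equivalent.*

*(a) $\Omega$ is confining.*

*(b) Every complete Hamiltonian vector field on $P$ is (WPPS).*

*(c) Every system (1.1) on $P$ that has complete drift and satisfies (LARC) is controllable.*

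*Proof.* Proposition 4.3 gives (a)⇒(b), and Theorem 4.2 gives (b)⇒(c). We assume that some $\Omega_\delta$ has an unbounded component and construct a system violating (c).

Take a square grid of mesh $\delta/4$. The edges of the closed cells meeting this component form an infinite, connected, locally finite graph in $\Omega_{\delta/2}$. By König's lemma it contains an infinite simple path. Round all corners of the path in the same way and take a tubular neighborhood. For some $a\in(0,1/4)$ this gives a proper embedding

$$e:[0,\infty)\times[-a,a]\to\mathbb R^2$$

with image in $\Omega$ and $\|de^{-1}\|\le2$. Use coordinates $(\alpha,x)$ on the strip and conjugate momenta $(\beta,y)$. The cotangent lift of $e$ identifies

$$\mathcal T=\{\alpha\ge0,\ |\beta|,|x|,|y|\le a\}$$

with a closed subset of $P$.

Let $\lambda$ be a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $\chi$ be smooth, supported in $(-a,a)$, and equal to $1$ on $[-a/2,a/2]$. Define

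$$H=\beta\,\lambda(\alpha)\chi(\beta)\chi(x)\chi(y)$$

on $\mathcal T$, and extend it by zero. The field $X_H$ has bounded components in these coordinates and is supported in the interior of $\mathcal T$, so it is complete. It equals $\partial_\alpha$ on $\mathcal T'=\{\alpha\ge2,\ |\beta|,|x|,|y|\le a/2\}$.

Let $g_1,\dots,g_4$ be the coordinate fields of $T^*\mathbb R^2$ multiplied by a smooth positive function. Then (LARC) holds. Choose the function so small that, in the coordinates of $\mathcal T$,

$$\Big|\sum_i u_ig_i\Big|\le\frac a8\,e^{-\alpha}\qquad\text{for }u\in B .$$

Consider a trajectory starting at $\alpha=3$, $\beta=x=y=0$. While it stays in $\mathcal T'$ we have $\dot\alpha\ge1/2$, and each other coordinate changes by at most $\frac a4\int_3^\infty e^{-\alpha}d\alpha<a/2$. So it never leaves $\mathcal T'$, and the system is not controllable. □

**Corollary 4.5.** *Let $H=\frac12|p-A(q)|^2+U(q)$ on $T^*\mathbb R^2$, where $A$ and $U$ are smooth and $U$ is bounded below. If $\{U<E\}$ is confining for every $E$, then $X_H$ is complete and (WPPS).*

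*Proof.* The speed is bounded along each trajectory, so the flow is complete. For $E>\inf U$, the invariant open set $\{H<E\}$ lies in $P_A(\{U<E\},r)$ with $r^2=2(E-\inf U)$. These sets cover the phase space, and Proposition 4.3 applies to each. □

We now turn to reduced systems. Let a Lie group $G$, not necessarily compact, act freely, properly, and symplectically on a connected symplectic manifold $M$. Each symplectic leaf of $M/G$ is given its own manifold topology.

**Theorem 4.6.** *Suppose that (1.2) has complete drift and satisfies (LARC). Let $V:M/G\to\mathbb R$ be a continuous first integral of $X_{\widetilde H}$. Assume that there is a family of symplectic leaves, with dense union, such that for every leaf $L$ in the family and every $c\in\mathbb R$ one of the following holds.*

*(a) $L\cap\{V<c\}$ has finite Liouville volume.*

*(b) $\dim L=4$, and $L\cap\{V<c\}$ embeds symplectically in some $P_A(\Omega,r)$ with $\Omega$ confining.*

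*Then $X_{\widetilde H}$ is (WPPS) and (1.2) is controllable.*

*Proof.* The set $L\cap\{V<c\}$ is open in $L$, and the drift restricts to a complete Hamiltonian vector field on it. This restriction has no wandering points, by the Poincaré Recurrence Theorem in case (a) and by Proposition 4.3 in case (b).

The inclusion $L\to M/G$ is continuous, so all points of $L$ are nonwandering in $M/G$. The nonwandering set is closed and, by assumption, dense. Hence $X_{\widetilde H}$ is (WPPS), and Theorem 4.2 applies. □

**Remark 4.7.** Alternative (a) is the argument of [2, Theorem 3.9]. It covers both parts of that theorem, with $V=0$ in the first and with the absolute value of the proper integral in the second. Alternative (b) is the new one.

**Remark 4.8.** Dimension four is used in each of Theorems 2.1–2.3. We do not know whether Proposition 4.3 has an analogue for three or more degrees of freedom.

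## 5. Examples

The three examples below use the same discrete set $S=\{s_1,s_2,\dots\}\subset\mathbb R^2$. For each $n\ge2$ it has $n^2$ equally spaced points on the circle $|q|=n$, none on the axis $q_2=0$.

**Lemma 5.1.** *An open set $\Omega$ containing only finitely many points of $S$ is confining.*

*Proof.* Every point of the circle $|q|=n$ is within $\pi/n$ of a point of $S$ on that circle. For fixed $\delta$ and all large $n$, the circle therefore misses $\Omega_\delta$. □

**Example 1.** Consider a particle among small scatterers. Let $U=\sum_jU_j$, where $U_j\ge0$ is smooth and supported in the disc of radius $r_j$ about $s_j$. Assume that $U_j(s_j)\to\infty$ and $\sum r_j<\infty$; the shapes of the $U_j$ are otherwise arbitrary. By Lemma 5.1 and Corollary 4.5, the drift of

$$(5.1)\qquad \dot q=p,\qquad \dot p=-\nabla U(q)+\nu(q)\,u,\qquad u\in\mathbb R^2,\ |u|\le1,$$

is (WPPS). For any smooth $\nu>0$, the fields $\nu\,\partial_{p_i}$ and their brackets with the drift span the tangent space. So (5.1) is controllable, however fast $\nu$ decays.

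For fixed $p\ne0$, the positions whose straight trajectory meets the $j$th disc form a strip of width $2r_j$. Thus, in a given bounded region of phase space, all uncontrolled motions outside a set of volume $O(\sum r_j)$ are straight lines. For small $\sum r_j$, a set of positive measure escapes to infinity. The conclusion of the Poincaré Recurrence Theorem then fails, and there is no proper continuous first integral.

The scatterers are nevertheless essential. If $U=0$ and $\nu=e^{-|q|^2}$, a particle starting at $q=0$ with $p=(2,0)$ can never be turned back, since $p_1^2/2$ decreases by at most $\int_0^\infty e^{-t^2}dt<1$.

**Example 2.** Let $G=\mathbb R$ act on $\mathbb R^3$ by screw motions, and on $M=T^*\mathbb R^3$ by cotangent lift. Write points of $\mathbb R^3$ as $(R_\vartheta q,\vartheta)$, where $R_\vartheta$ is the rotation of the plane by $\vartheta$. The potential of Example 1 now describes thin helical wires. The reduced space is $T^*\mathbb R^2\times\mathbb R$, its leaves are the level sets of the momentum $\mu$ conjugate to $\vartheta$, and

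$$\widetilde H=\tfrac12|p|^2+\tfrac12(\mu-q_1p_2+q_2p_1)^2+U(q).$$

The flow is complete because the speed in $\mathbb R^3$ is bounded along trajectories. The group is not compact, and neither $\mu$ nor $\widetilde H$ is proper.

On each leaf, the set $\{\widetilde H<c\}$ with $c>0$ lies in $P_0(\{U<c\},\sqrt{2c})$. The control fields $\nu\,\partial_{p_1}$, $\nu\,\partial_{p_2}$, $\nu\,\partial_\mu$, with $\nu(q)>0$, satisfy (LARC) because the Hessian of $\widetilde H$ in $p$ is positive definite. By Theorem 4.6(b) with $V=\widetilde H$, the reduced system is controllable.

**Example 3.** Preservation of volume does not suffice in Theorem 4.4. Let $\Omega=\mathbb R^2\setminus S$, which is connected and confining. Choose a smooth function $d(q_1)>0$ such that the band $|q_2|\le d(q_1)$ misses $S$, and such that $d=1/10$ whenever $|q_1|\in[n+\frac14,n+\frac34]$ for an integer $n\ge0$. Let $\chi$ be smooth and compactly supported in $(-1,1)$, with $\chi(t)=t$ near $0$. Put $\psi(q)=\chi(q_2/d(q_1))$.

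The vector field

$$\dot q_1=\partial\psi/\partial q_2,\qquad \dot q_2=-\partial\psi/\partial q_1,\qquad \dot p=0$$

preserves the Liouville volume of $P_0(\Omega,1)$. Along its trajectories $c=q_2/d(q_1)$ is constant and $\dot q_1=\chi'(c)/d(q_1)$. It is complete, since the integral of $d$ diverges at both ends. All points with $c$ near $0$ are wandering. By Theorem 4.4, no complete Hamiltonian flow on the same space has a wandering point.
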